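\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Riem}{\mathrm{Riem}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Minimal Riemann Tensor Neural Networks:\\ The Exact Number of Potentials for Divergence-Free Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemann Tensor Neural Networks (RTNNs) conserve mass and momentum by building a divergence-free symmetric tensor (DFST) from the Hessians of scalar potentials. In $n$ variables, the representation theorem of Jnini, Breschi and Vella uses about $n^4/8$ potentials. We prove that the least number for which the representation holds on every domain without cavities is exactly
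\[
\frac{n(n+1)}{2}-\rho(n),
\]
where $\rho(n)$ is the Radon--Hurwitz number. In $3+1$ dimensions six potentials replace twenty-one, and in $2+1$ dimensions five are necessary and sufficient. The optimal architectures are explicit for all $n\ge2$. On any open set they represent exactly the smooth DFSTs that exert no net force or moment on a cavity. On Lipschitz domains they approximate every continuous such field uniformly, and they admit potentials with two more Sobolev derivatives than the target. With fewer potentials, the representation fails on a fixed domain diffeomorphic to a ball, and stable approximation fails on every bounded Lipschitz domain.
\end{abstract}

\section{Introduction}

\paragraph{Conservation Laws as Hard Constraints.}
In continuum mechanics, the balance of mass and momentum says that one symmetric matrix field on space-time has zero divergence. A neural surrogate can obey this law identically: the network outputs potentials, and a fixed differential operator turns them into a DFST.

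\paragraph{Riemann Tensor Neural Networks.}
Jnini, Breschi and Vella \cite{JBV} take the operator $S_{ab}=\partial_c\partial_dK_{acbd}$, where $K$ has the pair symmetries of a curvature tensor. Their main theorem \cite[Theorem 2.1]{JBV} represents DFSTs in $n$ variables by $m(m+1)/2$ scalar potentials, with $m=n(n-1)/2$. Their universal approximation theorem is built on it. Each potential is a network output whose Hessian has to be computed. They remark that the representation is overparameterized, but do not determine how far it can be reduced.

\paragraph{Our Contributions.}
We determine the optimal form of this representation in every dimension.
\begin{enumerate}
\item \textbf{The Exact Number of Potentials:} We characterize the reduced architectures for which the representation theorem stays true, and prove that the smallest have $n(n+1)/2-\rho(n)$ potentials (Theorem~\ref{thm:main}).
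\item \textbf{Stable Universal Approximation:} We identify the closure of these networks in the uniform and Sobolev norms. The same number of outputs is necessary and sufficient for approximation with Hessians bounded in terms of the target (Theorem~\ref{thm:uat}).
\item \textbf{Explicit Architectures:} We construct an optimal non-trainable basis for every $n$, with short formulas in the physical dimensions (Section~\ref{sec:method}).
\end{enumerate}
Section~\ref{sec:theory} states the results and Section~\ref{sec:method} describes the architectures. The proofs are in Appendix~\ref{app}.

\subsection{Related works}

\paragraph{Stress Functions in Mathematical Physics.}
Potentials for DFSTs go back to Airy, Maxwell, Morera and Beltrami. For $n=3$, Beltrami's six functions represent exactly the self-equilibrated stresses \cite{Gurtin}. The completeness of Maxwell's three functions was studied by Rostamian \cite{Rostamian}. In general dimension, the existence and regularity of a full curvature-type potential are known \cite{AH,CMO,KL}, and we claim no novelty for that step.

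Two counts come closest to ours. The linearized Einstein operator uses $n(n+1)/2$ potentials (see \cite{Pommaret}), and this reduction is implicit in the surjectivity argument of \cite{JBV}. Pommaret \cite{Pommaret} studies local parametrizations with $n(n-1)/2$ potentials, the least number allowed by rank. Our theorem locates the global answer between these two counts. It is always below the first, and it equals the second only for $n=2,4,8$. Potentials with exact symbol exist for all homogeneous operators of constant rank \cite{Raita}, but that construction does not minimize their number.

\paragraph{Topological Bounds for Linear Systems.}
Our lower bound rests on Adams' work on vector fields on spheres \cite{Adams62,AdamsI,AdamsII}. Cassese \cite{Cassese} used the topology of projective spaces for a related counting problem, the number of scalar measurements in Korn's inequality. Our construction starts from the spaces of nonsingular symmetric matrices of Adams, Lax and Phillips \cite{ALP}. These fall short of dimension $\rho(n)$ for infinitely many $n$, including $n=4,8,12$. Closing this gap is the main algebraic step of the paper. Curvature tensors built from anticommuting complex structures are familiar from Osserman geometry \cite{BG}, and our family for $n=4$ reflects the ellipticity of the self-duality equations for metrics \cite{KK}.

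\paragraph{Hard Constraints in Scientific Machine Learning.}
Neural Conservation Laws \cite{NCL} encode divergence-free vector fields, and optimal approximation rates for such fields appear in \cite{HLT}. Stress potentials are used in neural models of solids in \cite{Khorrami}. We know of no earlier determination of the number of outputs studied here.

\section{Background and Theory}\label{sec:theory}

\paragraph{Notation (Preliminaries).}
The integer $n\ge2$ counts all independent variables, time included, and $m=n(n-1)/2$. Repeated tensor indices are summed. We write $\Sym$ for the real symmetric $n\times n$ matrices. Matrices and tensors carry the Frobenius product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. The space $\Riem$ of \emph{Riemann-like} tensors is defined by
\[
K_{acbd}=-K_{cabd}=-K_{acdb}=K_{bdac}.
\]
For $K\in\Riem$, $X\in\Sym$ and $\xi\in\R^n\setminus\{0\}$, put
\[
K[X]_{ab}=K_{acbd}X_{cd},\qquad K(\xi)=K[\xi\xi^\top],\qquad E_\xi=\{M\in\Sym: M\xi=0\}.
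\]
Then $K[X]\in\Sym$, $K(\xi)\in E_\xi$ and $\dim E_\xi=m$. For a field $K$ with values in $\Riem$, let $(\cR K)_{ab}=\partial_c\partial_dK_{acbd}$. If $n=2^{4a+b}k$ with $k$ odd and $0\le b\le3$, we set
\[
\rho(n)=8a+2^b,\qquad \nu(n)=\frac{n(n+1)}2-\rho(n).
\]

\paragraph{Balanced Fields.}
Let $\Omega\subset\R^n$ be open. A \emph{cavity} is a bounded component of $\R^n\setminus\Omega$. A cutoff $\chi\in C_c^\infty(\R^n)$ is \emph{admissible} if $\supp\nabla\chi\subset\Omega$. A locally integrable vector field $v$ has \emph{zero flux} if $\int_\Omega v\cdot\nabla\chi=0$ for all admissible $\chi$. A field $S:\Omega\to\Sym$ is \emph{balanced} if $S\eta$ has zero flux for every rigid motion $\eta(x)=\eta_0+Wx$, $W^\top=-W$.

This is the classical condition of self-equilibrium: $S$ is divergence-free and exerts no net force or moment on cavities. If $\Omega$ has no cavity, every DFST is balanced. Every field $\cR K$ is balanced (Lemma~\ref{lem:balanced}), so no choice of potentials can represent more.

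\begin{remark}
The representation and approximation theorems of \cite{JBV} are stated without this condition, but they need it when $\Omega$ has a cavity. On a spherical shell centred at $0$, the field $S=x_1|x|^{-n-2}xx^\top$ is a smooth DFST. For a radially nonincreasing admissible $\chi$ equal to $1$ on the cavity,
\[
\int Se_1\cdot\nabla\chi=\int x_1^2\,|x|^{-n-1}\chi'(|x|)<0 .
\]
Hence $S$ is not even an $L^1$ limit of fields $\cR K$.
\end{remark}

\paragraph{Proposed Approach.}
We replace the full basis of $\Riem$ by an arbitrary \emph{family} $T=(T^1,\dots,T^N)$ of constant Riemann-like tensors. Potentials $c=(c_1,\dots,c_N)$ then generate the field
\[
\cA_Tc=\cR\Big(\sum_{j=1}^Nc_jT^j\Big)=\sum_{j=1}^NT^j[\nabla^2c_j].
\]
We call $T$ \emph{elliptic} if $T^1(\xi),\dots,T^N(\xi)$ span $E_\xi$ for every real $\xi\ne0$.

\subsection{Constructing Divergence-Free Symmetric Tensors from the Fewest Potentials}

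One test domain will detect every deficient family. It is the bowl
\[
\Omega_*=\{x\in\R^n:\ 1<|x|<2,\ x_n>-|x|/2\},
\]
which is diffeomorphic to a ball and has no cavity.

\begin{theorem}[Minimal Representation of DFSTs]\label{thm:main}
Let $n\ge2$. For a family $T$ with $N$ members, the following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is elliptic.
\item[(b)] On every open set $\Omega\subset\R^n$, the fields $\cA_Tc$ with $c\in C^\infty(\Omega;\R^N)$ are exactly the smooth balanced fields.
\item[(c)] Every smooth DFST on $\Omega_*$ equals $\cA_Tc$ for some $c\in C^2(\Omega_*;\R^N)$.
\item[(d)] For every bounded Lipschitz domain $\Omega$, integer $s\ge0$ and $1<p<\infty$, there is $C$ such that every balanced $S\in W^{s,p}(\Omega)$ equals $\cA_Tc$ for some $c$ with
\[
\|c\|_{W^{s+2,p}(\Omega)}\le C\,\|S\|_{W^{s,p}(\Omega)}.
\]
\end{enumerate}
A family with $N$ members and these properties exists if and only if
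\[
N\ \ge\ \nu(n)=\frac{n(n+1)}{2}-\rho(n).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lrrrrrrr}
\toprule
Number of variables $n$ & 2&3&4&5&6&8&12\\
\midrule
Full basis of \cite{JBV}, $m(m+1)/2$ &1&6&21&55&120&406&2211\\
Einstein-type potential, $n(n+1)/2$ &3&6&10&15&21&36&78\\
\textbf{Exact minimum} $\nu(n)$ &\textbf{1}&\textbf{5}&\textbf{6}&\textbf{14}&\textbf{19}&\textbf{28}&\textbf{74}\\
Rank bound $m$ &1&3&6&10&15&28&66\\
\bottomrule
\end{tabular}
\caption{Numbers of scalar potentials.}
\end{table}

\subsection{Minimal Riemann Tensor Neural Network}

\begin{definition}[RTNN over a Family]
Fix a non-polynomial activation $\sigma\in C^\infty(\R)$, such as $\tanh$. An \emph{RTNN over $T$} is a field $S_\theta=\cA_Tc_\theta$, where $c_\theta:\R^n\to\R^N$ is a multilayer perceptron with activation $\sigma$. It is \emph{minimal} if $T$ is elliptic and $N=\nu(n)$.
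\end{definition}

The architecture of \cite{JBV} is the case in which $T$ is a basis of $\Riem$.

\subsection{Universal Approximation Theorem for Minimal RTNNs}

\begin{theorem}[Stable Universal Approximation]\label{thm:uat}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain. Let $\mathcal X$ be $C(\overline\Omega;\Sym)$, or $W^{s,p}(\Omega;\Sym)$ with an integer $s\ge0$ and $1<p<\infty$.
\begin{enumerate}
\item \textbf{Sufficiency.} If $T$ is elliptic, the closure in $\mathcal X$ of the RTNNs over $T$ is the space of balanced fields in $\mathcal X$. One hidden layer suffices. For $\mathcal X=W^{s,p}$, the approximants of $S$ can be chosen with
\[
\|c_\theta\|_{W^{s+2,p}(\Omega)}\le C\,\|S\|_{W^{s,p}(\Omega)},
\]
where $C$ depends neither on $S$ nor on the accuracy.
\item \textbf{Necessity.} Suppose $T$ is not elliptic, as is the case whenever $N<\nu(n)$. Then there are a unit vector $\xi$, a matrix $M\in E_\xi$ with $|M|=1$, and $\delta,\delta'>0$ with the following property. For all large $\lambda$ and all $c\in W^{2,2}(\Omega;\R^N)$, the balanced field $S_\lambda=M\cos(\lambda\,\xi\cdot x)$ satisfies
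\[
\|\cA_Tc-S_\lambda\|_{L^2(\Omega)}\le\delta\quad\Longrightarrow\quad\|\nabla^2c\|_{L^2(\Omega)}\ge\delta'\lambda .
\]
\item \textbf{Density without bounds.} If no bound on the potentials is required, the least $N$ for which the RTNNs over some family are dense in the balanced fields of $\mathcal X$ is $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:uat}.
\end{proof}

Part 3 is the approximation counterpart of the rank count in \cite{Pommaret}, and is included for comparison. When $m\le N<\nu(n)$, a network can still be universal, but it produces some waves of unit size only by cancellation between arbitrarily large Hessians.

\section{Methodology and Applications}\label{sec:method}

To obtain a minimal RTNN, one changes only the output dimension and the non-trainable tensors.

\subsection{Two Space Dimensions and Time}
For $n=3$, let the network output a symmetric \emph{trace-free} $3\times3$ matrix $H$, which has five independent entries. With $\epsilon$ the Levi-Civita symbol, set
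\[
S_{ab}=\epsilon_{aci}\,\epsilon_{bdj}\,\partial_c\partial_dH_{ij}.
\]
At a unit vector $\xi$, the symbol is $h\mapsto RhR^\top$ with $Rv=\xi\times v$. It maps $E_\xi$ onto itself and annihilates $\xi\xi^\top$. So every $M\in E_\xi$ has a trace-free preimage, and the family is elliptic. By Theorem~\ref{thm:main}, no four potentials are complete on $\Omega_*$. In particular, the triples of Maxwell and Morera cannot be repaired by adding one function.

\subsection{Three Space Dimensions and Time}\label{sec:four}
For $n\in\{2,4,8\}$, multiplication by the imaginary units of $\mathbb C$, $\mathbb H$ or $\mathbb O$ gives skew matrices $J_1,\dots,J_{n-1}$. For each unit $\xi$, the vectors $J_i\xi$ form an orthonormal basis of $\xi^\perp$. The tensors
\begin{equation}\label{eq:division}
T^{ij}_{acbd}=(J_i)_{ac}(J_j)_{bd}+(J_j)_{ac}(J_i)_{bd},\qquad 1\le i\le j\le n-1,
\end{equation}
have symbols $J_i\xi(J_j\xi)^\top+J_j\xi(J_i\xi)^\top$, which form a basis of $E_\xi$. This is an elliptic family with $m=\nu(n)$ members.

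For $n=4$, with coordinates $(t,x_1,x_2,x_3)$, the network outputs a symmetric $3\times3$ matrix $(c_{ij})$, and
\[
S_{ab}=\sum_{i,j=1}^3(D_i)_a(D_j)_b\,c_{ij},\qquad
\begin{aligned}
D_1&=(\partial_1,-\partial_t,\partial_3,-\partial_2),\\
D_2&=(\partial_2,-\partial_3,-\partial_t,\partial_1),\\
D_3&=(\partial_3,\partial_2,-\partial_1,-\partial_t).
\end{aligned}
\]
In the language of \cite{JBV}, one keeps only the six products of self-dual $2$-forms. The symbol is an isometry at every unit frequency. Hence $\|S\|_{L^2}=\|\nabla^2c\|_{L^2}$ for potentials that are periodic in all four variables.

\subsection{Higher Dimensions}
For every $n\notin\{2,4,8\}$, an optimal family is given by the coordinates of the explicit linear map \eqref{eq:Lambda} in the appendix. It is computed once, independently of the domain and of the data.

\section{Discussion and Conclusion}

The representation behind RTNNs needs exactly $n(n+1)/2-\rho(n)$ potentials. At this size it is complete for balanced fields on all open sets, and stable on Lipschitz domains. Below this size both properties fail, whichever tensors are chosen.

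\paragraph{Limitations and Future Work.}
The results concern expressive power, and we report no training experiments. We do not impose boundary conditions or exact incompressibility. The lower bound of Lemma~\ref{lem:lower} uses only that the symbol is continuous, even and onto $E_\xi$, so it also applies to homogeneous potential operators of any even order with this range. Operators of odd or mixed order, or with variable coefficients, are not covered.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof Outline.}
Lemmas~\ref{lem:balanced}--\ref{lem:full} recall why the balanced fields are the range of $\cR$. Lemmas~\ref{lem:reduce} and~\ref{lem:bowl} show that a family has the same range on all domains exactly when it is elliptic. Lemma~\ref{lem:lower} bounds the size of an elliptic family from below. Lemmas~\ref{lem:clifford} and~\ref{lem:upper} attain the bound.

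One tensor is used throughout. For a unit vector $\xi$ and $X\in\Sym$, define $C_\xi X\in\Riem$ by
\[
(C_\xi X)_{acbd}=X_{ab}\xi_c\xi_d+X_{cd}\xi_a\xi_b-X_{cb}\xi_a\xi_d-X_{ad}\xi_c\xi_b .
\]
Put $B=\xi\xi^\top$. For $Y\in\Sym$ and $K\in\Riem$, direct contraction gives
\begin{gather}
(C_\xi X)[Y]=\ip BY X+\ip XY B-BYX-XYB,\label{eq:contract}\\
\ip K{C_\xi X}=4\ip{K(\xi)}X,\qquad C_\xi B=0,\qquad (C_\xi M)(\xi)=M\quad(M\in E_\xi).\label{eq:dual}
\end{gather}

\subsubsection{The Range of the Full Operator}

The material of this subsection is classical in substance \cite{Gurtin,AH}. We prove it in the form we need.

\begin{lemma}[Balanced Fields]\label{lem:balanced}
Balanced fields are divergence-free. If $\Omega$ has no cavity, every DFST on $\Omega$ is balanced. On any open set, $\cR K$ is balanced for all $K\in W^{2,1}_{\rm loc}(\Omega;\Riem)$.
\end{lemma}

\begin{proof}
For the first claim, take $\eta$ constant and $\chi\in C_c^\infty(\Omega)$.

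An admissible $\chi$ is locally constant near $\R^n\setminus\Omega$. If all components of this set are unbounded, then $\chi$ vanishes near it, so $\chi\in C_c^\infty(\Omega)$. Since $\nabla\eta$ is skew, a DFST satisfies $\int S\eta\cdot\nabla\chi=\int\ip S{\nabla(\chi\eta)}=0$.

For the last claim, integrate by parts:
\[
\int(\cR K)_{ab}\,\eta_a\partial_b\chi=\int K_{acbd}\big(\eta_a\,\partial_b\partial_c\partial_d\chi+\partial_c\eta_a\,\partial_b\partial_d\chi+\partial_d\eta_a\,\partial_b\partial_c\chi\big).
\]
The first two terms vanish because $K$ is skew in $(b,d)$. In the third, $K_{acbd}\partial_b\partial_c\chi=-K[\nabla^2\chi]_{ad}$ is symmetric in $(a,d)$, while $\partial_d\eta_a$ is skew.
\end{proof}

\begin{lemma}[Skew Potentials]\label{lem:skew}
Let $v$ be a vector field with zero flux on $\Omega$.
\begin{enumerate}
\item If $v$ is smooth, then $v_b=\partial_dU_{bd}$ for a smooth skew matrix field $U$.
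\item If $\Omega,s,p$ are as in Theorem~\ref{thm:main}(d) and $v\in W^{s,p}$, the same equation has a skew solution with $\|U\|_{W^{s+1,p}}\le C\|v\|_{W^{s,p}}$.
\end{enumerate}
Conversely, $\dv U$ has zero flux for every skew $U\in W^{1,1}_{\rm loc}$.
\end{lemma}

\begin{proof}
The converse follows from $U_{bd}\partial_b\partial_d\chi=0$.

\textbf{Part 1.} Identify $v$ with a closed $(n-1)$-form. A compactly supported closed $1$-form on $\Omega$, extended by zero, is $d\chi$ on $\R^n$. As $n\ge2$, we may take $\chi=0$ near infinity, so $\chi$ is admissible. Thus $v$ annihilates $H^1_c(\Omega)$, and it is exact by Poincar\'e duality.

\textbf{Part 2.} By \cite[Theorem 1.1]{CM}, there is a finite-dimensional space $\mathcal H\subset C^\infty(\overline\Omega;\R^n)$, independent of $s$ and $p$, such that
\[
\{v\in W^{s,p}:\dv v=0\}=\{\dv U: U\in W^{s+1,p}\text{ skew}\}\oplus\mathcal H .
\]
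The first summand is an operator range of finite codimension in a Banach space, so it is closed. Write $v=\dv U+h$. Then $h$ has zero flux. By the open mapping theorem, it remains to show that $h=0$.

Let $\alpha\in L^2(\Omega;\R^n)$ be orthogonal to the first summand for $(s,p)=(0,2)$. Its extension by zero is curl-free on $\R^n$, so it equals $\nabla f$ with $f\in W^{1,2}_{\rm loc}(\R^n)$. The set $\R^n\setminus\overline\Omega$ has finitely many components, with disjoint closures. The function $f$ is constant on each, and we normalize it to vanish on the unbounded one. Subtracting an admissible cutoff with the same constant values leaves an element of $W^{1,2}_0(\Omega)$. So $\alpha$ is an $L^2$ limit of gradients of admissible cutoffs, and $h\perp\alpha$. Hence $h$ lies in the closed first summand for $(s,p)=(0,2)$, which forces $h=0$.
\end{proof}

\begin{lemma}[Full Potentials]\label{lem:full}
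A smooth balanced field $S$ on an open set equals $\cR K$ with $K$ smooth. In the setting of Theorem~\ref{thm:main}(d), a balanced $S\in W^{s,p}$ equals $\cR K$ with $\|K\|_{W^{s+2,p}}\le C\|S\|_{W^{s,p}}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:skew} to each row to get $S_{ab}=\partial_dU_{abd}$ with $U_{abd}=-U_{adb}$. Put $V_{abd}=U_{abd}-U_{bad}$. Then
\[
V_{abd}=(x_bS_{ad}-x_aS_{bd})-\partial_f(x_bU_{adf}-x_aU_{bdf}).
\]
For fixed $a,b$, both terms are vector fields in the index $d$ with zero flux. The first is $S\eta$ with $\eta=x_be_a-x_ae_b$, and the second is the divergence of a skew field. A second use of Lemma~\ref{lem:skew} gives $V_{abd}=\partial_fH_{abdf}$, with $H$ skew in $(a,b)$ and in $(d,f)$. From $2U_{abd}=V_{abd}-V_{bda}-V_{adb}$ we obtain
\[
2S_{ab}=-\partial_d\partial_f(H_{bdaf}+H_{adbf}).
\]
So $K_{acbd}=-\frac12(H_{acbd}+H_{bdac})$ is Riemann-like and $\cR K=S$. In the Sobolev case, each use of Lemma~\ref{lem:skew} gains one derivative.
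\end{proof}

\subsubsection{Completeness and Ellipticity}

\begin{lemma}[Elliptic Families Are Complete]\label{lem:reduce}
In Theorem~\ref{thm:main}, (a) implies (b) and (d).
\end{lemma}

\begin{proof}
\textbf{Step 1: A polynomial identity.} Define $A(\xi):\R^N\to\Sym$ by $A(\xi)u=\sum_ju_jT^j(\xi)$, and $D(\xi):\Sym\to\R^n$ by $D(\xi)X=X\xi$. For real $\xi\ne0$, the range of $A(\xi)$ and the kernel of $D(\xi)$ both equal $E_\xi$. Hence
\[
H(\xi)=A(\xi)A(\xi)^*+|\xi|^2D(\xi)^*D(\xi)
\]
is positive definite on $\Sym$, preserves $E_\xi$, and equals $A(\xi)A(\xi)^*$ there. Its entries are homogeneous quartic polynomials. Put
\[
q(\xi)=\det H(\xi),\qquad \Phi(\xi)K=A(\xi)^*\operatorname{adj}(H(\xi))\,K(\xi)\quad(K\in\Riem).
\]
Both are homogeneous polynomials in $\xi$ of degree $4\dim\Sym$, and $q>0$ on $\R^n\setminus\{0\}$. Since $K(\xi)\in E_\xi$,
\begin{equation}\label{eq:poly}
A(\xi)\Phi(\xi)K=q(\xi)K(\xi).
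\end{equation}

\textbf{Step 2: Smooth fields.} Let $S=\cR K$ as in Lemma~\ref{lem:full}. By Malgrange's theorem, a scalar elliptic operator with constant coefficients maps $C^\infty(\Omega)$ onto itself for every open $\Omega$ \cite[Sections 10.6 and 10.8]{Hormander}. Solve $q(\partial)K'=K$ in a basis of $\Riem$, and set $c=\Phi(\partial)K'$. By \eqref{eq:poly}, $\cA_Tc=\cR\,q(\partial)K'=S$. The reverse inclusion in (b) is Lemma~\ref{lem:balanced}.

\textbf{Step 3: Sobolev fields.} Take $K$ from Lemma~\ref{lem:full} and extend it boundedly to $W^{s+2,p}(\R^n)$. The Fourier multiplier $\Phi/q$ is real, even, homogeneous of degree zero and smooth away from $0$. By Mikhlin's theorem it is bounded on $W^{s+2,p}(\R^n)$. Let $c$ be its action on $K$. Then $\cA_Tc=\cR K$ by \eqref{eq:poly}, and restriction to $\Omega$ gives (d).
\end{proof}

Now suppose $T$ is not elliptic. Choose a unit vector $\xi$ and $M\in E_\xi$ with $|M|=1$ and $\ip M{T^j(\xi)}=0$ for all $j$. Changing the sign of $\xi$, we may assume $\xi_n\ge0$. Write $x=t\xi+y$ with $y\in\xi^\perp$. The coefficient of $\partial_t^2c_j$ in $\ip M{\cA_Tc}$ is $\ip M{T^j(\xi)}=0$. Every remaining term contains a $y$-derivative, so
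\begin{equation}\label{eq:tangential}
\ip M{\cA_Tc}=\dv_y g,
\end{equation}
where $g$ is a fixed linear function of $\nabla c$ with values in $\xi^\perp$.

\begin{lemma}[Other Families Fail on the Bowl]\label{lem:bowl}
In Theorem~\ref{thm:main}, (c) implies (a).
\end{lemma}

\begin{proof}
Suppose $T$ is not elliptic, and keep the notation above. The cylinder $\{1\le t\le1.1,\ |y|\le0.2\}$ lies in $\Omega_*$, except for the single point $\xi$. Choose $\chi\in C_c^\infty(\xi^\perp)$ supported in $|y|<0.2$ and equal to $1$ for $|y|\le0.1$. For a field $S$ on $\Omega_*$, set
\[
I_S(t)=\int_{\xi^\perp}\chi(y)\ip M{S(t\xi+y)}\,dy,\qquad 1<t<1.1 .
\]
If $S=\cA_Tc$ with $c\in C^2(\Omega_*)$, then $I_S(t)=-\int\nabla\chi\cdot g\,dy$ by \eqref{eq:tangential}. This is bounded, because $[1,1.1]\times\supp\nabla\chi$ is a compact subset of $\Omega_*$.

Take $\psi\in C_c^\infty(\xi^\perp)$ supported in $|y|<1$ with $\int\psi=1$. Put
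\[
\varphi(t\xi+y)=(t-1)^{-n}\,\psi\big(y/(t-1)\big)\quad\text{for }t>1,\qquad \varphi=0\quad\text{for }t\le1 .
\]
This function is smooth on $\R^n\setminus\{\xi\}$, so $S=\cR(\varphi\,C_\xi M)$ is a smooth DFST on $\Omega_*$. By \eqref{eq:dual}, $\ip MS$ is $\partial_t^2\varphi$ plus the $y$-divergence of a linear function of $\nabla\varphi$. For $1<t<1.1$ we have $\chi=1$ on the support of $\varphi$. Therefore
\[
I_S(t)=\frac{d^2}{dt^2}\int\varphi\,dy=\frac{2}{(t-1)^3}.
\]
This is unbounded, so (c) fails.
\end{proof}

\subsubsection{The Lower Bound}

Let $\gamma$ denote the tautological line bundle over a real projective space, and $\underline\R^{\,l}$ the trivial bundle of rank $l$. We use three published facts about real vector bundles over a finite CW complex.
\begin{enumerate}
\item[(F1)] Two stably isomorphic bundles of the same rank are isomorphic if that rank exceeds the dimension of the base \cite[Chapter 9, Section 1]{Husemoller}.
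\item[(F2)] Let $V,V'$ have the same rank. If there is a fibrewise map between their sphere bundles of degree $\pm d$ on each fibre, $d\ge1$, then for some integer $e\ge0$ the sphere bundles of the Whitney multiples $d^eV$ and $d^eV'$ are fibre homotopy equivalent \cite[Theorem 1.1]{AdamsI}.
\item[(F3)] If the sphere bundle of $l\gamma$ over $\RP^{k-1}$ is fibre homotopy trivial, then $k\le\rho(l)$. This is the computation of $J(\RP^{k-1})$ \cite{Adams62}, \cite[Section 6]{AdamsII}.
\end{enumerate}

\begin{lemma}[Size of an Elliptic Family]\label{lem:lower}
An elliptic family has at least $\nu(n)$ members.
\end{lemma}

\begin{proof}
Put $k=m+n-N$. We must show $k\le\rho(n)$, so assume $k\ge2$.

\textbf{Step 1: From potentials to sections of $n\gamma$.} The spaces $E_\xi$ form a bundle $\mathcal E$ of rank $m$ over $\RP^{n-1}$. The orthogonal complement of $E_\xi$ in $\Sym$ is $\{\xi v^\top+v\xi^\top:v\in\R^n\}$. These complements form a bundle isomorphic to $\gamma\otimes\R^n=n\gamma$. The symbols $T^j(\xi)$ are even in $\xi$, so they define a surjection $\underline\R^{\,N}\to\mathcal E$. Let $\mathcal K$ be its kernel, of rank $N-m=n-k$. Then
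\[
\mathcal E\oplus n\gamma\cong\underline\R^{\,m+n},\qquad\mathcal K\oplus\mathcal E\cong\underline\R^{\,N},
\]
and hence $n\gamma\oplus\underline\R^{\,N}\cong\mathcal K\oplus\underline\R^{\,k}\oplus\underline\R^{\,N}$. Since $n>\dim\RP^{n-1}$, (F1) gives $n\gamma\cong\mathcal K\oplus\underline\R^{\,k}$. So $n\gamma$ has $k$ orthonormal sections. Equivalently, there are continuous odd maps $s_1,\dots,s_k:S^{n-1}\to\R^n$ that are orthonormal at each point.

\textbf{Step 2: Counting the sections.} This step is a standard consequence of Adams' theorems. The formula
\[
([u],\xi)\longmapsto u\otimes\sum_{i=1}^ku_is_i(\xi),\qquad u\in S^{k-1},\ \xi\in S^{n-1},
\]
defines a fibrewise map from $\RP^{k-1}\times S^{n-1}$ to the sphere bundle of $n\gamma$ over $\RP^{k-1}$. On each fibre it is an odd map of spheres. By Borsuk's theorem its degree is $\pm d$ with $d$ odd, and $d$ is constant because the base is connected. By (F2), the sphere bundle of $d^en\gamma$ is fibre homotopy trivial for some $e$. By (F3), $k\le\rho(d^en)=\rho(n)$.
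\end{proof}

\subsubsection{Construction of an Optimal Family}

The cases $n=2,4,8$ are settled by \eqref{eq:division}. In this subsection $n\notin\{2,4,8\}$. Write $n=2^{4a+b}k$ with $k$ odd and $0\le b\le3$, and put $\rho=\rho(n)$. Let $r=0,0,1,3$ for $b=0,1,2,3$ respectively, and let $\ell=\rho-r$.

\begin{lemma}[Clifford Data]\label{lem:clifford}
There are symmetric $n\times n$ matrices $P_1,\dots,P_\rho$ and skew $n\times n$ matrices $J_1,\dots,J_r$ such that:
\begin{enumerate}
\item[(i)] $P_iP_j+P_jP_i=2\delta_{ij}I$ for $i,j\le\ell$, and $J_\alpha J_\beta+J_\beta J_\alpha=-2\delta_{\alpha\beta}I$;
\item[(ii)] every $P_i$ commutes with every $J_\beta$;
\item[(iii)] $\ip{P_i}{P_j}=n\delta_{ij}$ for $i,j\le\rho$, and $\sum_{i=1}^\rho P_i^2=\rho I$.
\end{enumerate}
If $n$ is odd, then $P_1=I$. If $n$ is even, then $P_1,\dots,P_\ell$ are trace-free. If $r>0$, then $n\ge3\rho\ge12$.
\end{lemma}

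\begin{proof}
\textbf{Step 1: The anticommuting matrices.} This is the classical Hurwitz--Radon construction. In size $1$, take $P_1=1$. For $\mathbb F=\R,\mathbb C,\mathbb H,\mathbb O$ and $(\tau,w)\in\R\times\mathbb F$, the real linear map
\[
(x,y)\mapsto(\tau x+wy,\ \bar wx-\tau y)\qquad\text{on }\mathbb F^2
\]
is symmetric, with square $(\tau^2+|w|^2)I$. An orthonormal basis of $\R\times\mathbb F$ thus gives $2,3,5,9$ anticommuting symmetric involutions in sizes $2,4,8,16$. In sizes $4$ and $8$, let the $J_\beta$ be the right multiplications by the imaginary units. They commute with these involutions by associativity. This treats size $2^b$.

Call the nine involutions of size $16$ $Q_1,\dots,Q_9$. To multiply the size by $16$, replace the system $(P_i;J_\beta)$ by
\[
(Q_1\otimes I,\dots,Q_8\otimes I,\ Q_9\otimes P_i;\ I\otimes J_\beta).
\]
Do this $a$ times, and then tensor all matrices with $I_k$. We obtain $P_1,\dots,P_\ell$ and $J_1,\dots,J_r$. If $n$ is even, then $\ell\ge2$. Each of $P_1,\dots,P_\ell$ then anticommutes with an invertible matrix, so it is trace-free.

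\textbf{Step 2: The remaining $r$ matrices.} If $r=1$, take $P_{\ell+1}=I$.

If $r=3$ and $k\ge3$, take $I_{n/k}\otimes\Delta$, where $\Delta$ runs through the three diagonal matrices with entries
\[
1,\qquad\sqrt2\cos(2\pi j/k),\qquad\sqrt2\sin(2\pi j/k)\qquad(1\le j\le k).
\]
These three diagonal matrices are mutually orthogonal, have squared norm $k$, and their squares sum to $3I_k$. The new matrices are orthogonal to $P_1,\dots,P_\ell$, whose first tensor factors are trace-free.

If $r=3$ and $k=1$, then $a\ge1$ and $\ell\ge13$. Take the symmetric involutions $I$, $P_1P_2P_3P_4$ and $P_1P_2P_3P_5$. Up to sign, the product of two different members of the full list is a product of between one and five distinct $P_i$ with $i\le\ell$. It anticommutes with one of its factors if the length is even, and with an absent $P_i$ if the length is odd. So it is trace-free.

In each case (i)--(iii) hold. Finally, let $r>0$. If $a=0$, then $k\ge3$ and $n=k\rho$. If $a\ge1$, then $n\ge2^b16^a\ge3(8a+2^b)$.
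\end{proof}

Let $Z=\operatorname{span}(P_1,\dots,P_\rho)$, and let $\Pi$ be the orthogonal projection of $\Sym$ onto $Z^\perp$. Note that $\dim Z^\perp=\nu(n)$. If $r=0$, the coordinates of $K\mapsto\Pi(K[I])$ will already give an elliptic family. If $r>0$, then $Z$ contains singular matrices, and we add a small correction $F$ that makes use of the directions $J_\beta\xi$.

For $r>0$, define a linear map $\Theta$ on $\Sym^\rho$ by
\[
(\Theta Y)_j=nY_j-\sum_{i=1}^\rho\big(P_iP_jY_i+Y_iP_jP_i\big).
\]
The Cauchy--Schwarz inequality and (iii) give
\begin{equation}\label{eq:coercive}
\begin{aligned}
\ip{\Theta Y}Y&=n|Y|^2-2\sum_{i,j}\ip{P_jY_i}{P_iY_j}\\
&\ge n|Y|^2-2\sum_{i,j}|P_jY_i|^2=(n-2\rho)|Y|^2\ge\frac n3|Y|^2 .
\end{aligned}
\end{equation}
So $\Theta$ is invertible, with $\|\Theta^{-1}\|\le3/n$. For $K\in\Riem$ and $\beta\le r$, define $\Gamma_\beta K\in\Sym^\rho$ and $F(K)\in\Sym$ by
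\[
(\Gamma_\beta K)_j=J_\beta K[P_j]-K[P_j]J_\beta,\qquad F(K)=\sum_{\beta=1}^r\big(\Theta^{-1}\Gamma_\beta K\big)_{\ell+\beta}.
\]
For $r=0$, put $F=0$. In all cases define
\begin{equation}\label{eq:Lambda}
\Lambda:\Riem\to Z^\perp,\qquad\Lambda(K)=\Pi\big(K[I]+\varepsilon F(K)\big),\qquad\varepsilon=10^{-4}n^{-3/2}.
\end{equation}
Choose a basis of $Z^\perp$. Let $T^1,\dots,T^{\nu(n)}\in\Riem$ be the tensors for which $\ip{T^j}K$ is the $j$-th coordinate of $\Lambda(K)$.

\begin{lemma}[An Optimal Family]\label{lem:upper}
The family $T^1,\dots,T^{\nu(n)}$ is elliptic.
\end{lemma}

\begin{proof}
\textbf{Step 1: Reformulation.} Let $|\xi|=1$ and $B=\xi\xi^\top$. Let $M\in E_\xi$ be orthogonal to all $T^j(\xi)$. We must show $M=0$. By \eqref{eq:dual}, $\Lambda(C_\xi M)=0$. Put
\[
L=(C_\xi M)[I]=M+(\tr M)B .
\]
Then $C_\xi L=C_\xi M$, and
\begin{equation}\label{eq:eigen}
L\xi=(\tr M)\,\xi=\tfrac12(\tr L)\,\xi .
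\end{equation}
In particular, $L=0$ implies $M=0$. Define the linear map $G$ on $\Sym$ by $GX=F(C_\xi X)$. The equation $\Lambda(C_\xi M)=0$ becomes
\begin{equation}\label{eq:inZ}
L+\varepsilon GL\in Z .
\end{equation}

\textbf{Step 2: The case $r=0$.} Here $L=\sum_{i\le\ell}z_iP_i$. If $n$ is odd, then $L=z_1I$, and \eqref{eq:eigen} gives $z_1=nz_1/2$, so $L=0$. If $n$ is even, then $\tr L=0$, so $L\xi=0$. By (i), $|L\xi|^2=\sum_i z_i^2$, and again $L=0$. From now on $r>0$.

\textbf{Step 3: A bound for $G$.} By \eqref{eq:contract} and $|P_j|=\sqrt n$, we have $|(C_\xi X)[P_j]|\le4\sqrt n\,|X|$. Since $J_\beta$ is orthogonal, $|\Gamma_\beta C_\xi X|\le8\sqrt{n\rho}\,|X|$. Using \eqref{eq:coercive}, $r\le3$ and $n\ge3\rho$, we get
\[
\|G\|\le3\cdot\frac3n\cdot8\sqrt{n\rho}\le\kappa:=42 .
\]

\textbf{Step 4: The action of $G$ on $Z$.} Let $z=\sum_iz_iP_i\in Z$. By \eqref{eq:contract} and (iii),
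\[
(C_\xi z)[P_j]=\ip B{P_j}z+nz_jB-BP_jz-zP_jB .
\]
Put $B_\beta=J_\beta B-BJ_\beta\in\Sym$. Since $J_\beta$ commutes with all $P_i$,
\[
(\Gamma_\beta C_\xi z)_j=nz_jB_\beta-B_\beta P_jz-zP_jB_\beta=(\Theta Y)_j,\qquad\text{where }Y_i=z_iB_\beta .
\]
Hence $Gz=\sum_\beta z_{\ell+\beta}B_\beta$. Now $B_\beta\xi=J_\beta\xi$, and the vectors $J_\beta\xi$ are orthonormal by (i). Therefore
\begin{equation}\label{eq:key}
\big((Gz)\xi\big)\cdot J_\beta\xi=z_{\ell+\beta}.
\end{equation}
On the other hand, $zJ_\beta$ is skew by (ii), and $L\xi$ is parallel to $\xi$. So
\begin{equation}\label{eq:orth}
z\xi\cdot J_\beta\xi=0,\qquad L\xi\cdot J_\beta\xi=0 .
\end{equation}

\textbf{Step 5: Conclusion.} Suppose $L\ne0$, and normalize $|L|=1$. Let $z=L+\varepsilon GL$, which lies in $Z$ by \eqref{eq:inZ}. Then
\[
|z-L|\le\kappa\varepsilon,\qquad|z-L-\varepsilon Gz|=\varepsilon^2|G^2L|\le\kappa^2\varepsilon^2 .
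\]
Apply $z-L-\varepsilon Gz$ to $\xi$ and take the product with $J_\beta\xi$. By \eqref{eq:key} and \eqref{eq:orth}, this gives $|z_{\ell+\beta}|\le\kappa^2\varepsilon$. So $z'=\sum_{i\le\ell}z_iP_i$ satisfies
\[
\delta:=|L-z'|\le\kappa\varepsilon+\sqrt{3n}\,\kappa^2\varepsilon\le2\sqrt n\,\kappa^2\varepsilon .
\]
As $\tr z'=0$, we have $|\tr L|\le\sqrt n\,\delta$. By \eqref{eq:eigen}, $|z'\xi|\le\delta+|L\xi|\le(1+\sqrt n/2)\delta$. By (i), $|z'|=\sqrt n\,|z'\xi|$. Since $n\ge12$, we conclude that
\[
1=|L|\le\delta+|z'|\le\Big(1+\sqrt n+\frac n2\Big)\delta\le n\delta\le2\kappa^2n^{3/2}\varepsilon=0.3528 .
\]
This contradiction shows that $L=0$, and hence $M=0$.
\end{proof}

\subsubsection{Combining the Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduce}, (a) implies (b) and (d). Since $\Omega_*$ has no cavity, (b) implies (c) by Lemma~\ref{lem:balanced}. By Lemma~\ref{lem:bowl}, (c) implies (a).

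To see that (d) implies (a), suppose $T$ is not elliptic. Part 2 of Theorem~\ref{thm:uat} is proved below directly from \eqref{eq:tangential}. It gives balanced fields $S_\lambda$ that are bounded in $L^2$, while the $W^{2,2}$ norms of their potentials must tend to infinity. So (d) fails.

By Lemma~\ref{lem:lower}, an elliptic family has $N\ge\nu(n)$. Formula \eqref{eq:division} and Lemma~\ref{lem:upper} give one with $N=\nu(n)$ for every $n\ge2$. Adding members preserves ellipticity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uat}}\label{app:uat}

\begin{proof}
We use the following result \cite[Theorem 4.1]{Pinkus}. If $\sigma$ is smooth and not a polynomial, then networks with one hidden layer approximate any smooth function on $\R^n$ uniformly on compact sets, together with its derivatives up to any fixed order. Note also that a DFST on all of $\R^n$ is balanced there by Lemma~\ref{lem:balanced}, and hence balanced on $\Omega$.

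\medskip\noindent\textbf{Part 1: Sufficiency.}
RTNNs are balanced, and being balanced is a closed condition in $\mathcal X$. It remains to approximate a balanced $S\in\mathcal X$, and we may assume $S\neq0$.

Let $\mathcal X=W^{s,p}$, and take $c$ from Theorem~\ref{thm:main}(d). Restrictions of smooth functions on $\R^n$ are dense in $W^{s+2,p}(\Omega)$, so networks $c_\theta$ with one hidden layer converge to $c$ in that space. Then $\cA_Tc_\theta\to S$ in $W^{s,p}$, and eventually $\|c_\theta\|_{W^{s+2,p}}\le2\|c\|_{W^{s+2,p}}$.

Let $\mathcal X=C(\overline\Omega)$. Theorem~\ref{thm:main}(d) with $s=0$ and $p>n$ gives $S=\cA_Tc$ with $c\in W^{2,p}(\Omega)\subset C^1(\overline\Omega)$. Since $\Omega$ is Lipschitz, there are finitely many $\zeta_i\in C_c^\infty(\R^n)$ with sum $1$ near $\overline\Omega$, and vectors $v_i$, such that
\[
\overline\Omega+hv_i\subset O_i:=\Omega\cup(\R^n\setminus\supp\zeta_i)\qquad\text{for all small }h>0 .
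\]
Extend $\zeta_ic$ by zero to the open set $O_i$. By the product rule, $\cA_T(\zeta_ic)$ is $\zeta_iS$ plus terms linear in $c$ and $\nabla c$ whose coefficients are derivatives of $\zeta_i$. As $S$, $c$ and $\nabla c$ extend continuously to $\R^n$, this field is the restriction to $O_i$ of some $S_i\in C_c(\R^n;\Sym)$. Moreover $\sum_iS_i=S$ on $\overline\Omega$.

Mollify $(\zeta_ic)(\cdot+hv_i)$ at a sufficiently small scale. The result is smooth near $\overline\Omega$, and its image under $\cA_T$ is the same mollification of $S_i(\cdot+hv_i)$. This image tends uniformly to $S_i$ as $h$ and the scale tend to $0$. Summing over $i$ and cutting off away from $\overline\Omega$, we get $\tilde c\in C^\infty(\R^n;\R^N)$ with $\cA_T\tilde c$ arbitrarily close to $S$ in $C(\overline\Omega)$. Finally, approximate $\tilde c$ by a network in $C^2(\overline\Omega)$.

\medskip\noindent\textbf{Part 2: Necessity.}
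Take $\xi$, $M$ and $g$ as in \eqref{eq:tangential}, so that $t=\xi\cdot x$. The field $S_\lambda$ is a DFST on $\R^n$. Fix $\chi\in C_c^\infty(\Omega)$ with $\int\chi=1$. Subtracting an affine map from $c$ changes neither $\cA_Tc$ nor $\nabla^2c$. By the Poincar\'e inequality we may thus assume $\|c\|_{W^{2,2}}\le C\|\nabla^2c\|_{L^2}$. Integrate by parts in $y$ and then in $t$:
\[
\Big|\int\ip M{\cA_Tc}\,\chi\cos\lambda t\Big|
=\frac1\lambda\Big|\int\partial_t(g\cdot\nabla_y\chi)\sin\lambda t\Big|
\le\frac{C'}\lambda\|\nabla^2c\|_{L^2}.
\]
On the other hand, $\int\ip M{S_\lambda}\chi\cos\lambda t=\int\chi\cos^2\lambda t\to\frac12$. Put $\delta=1/(4\|\chi\|_{L^2})$. If $\|\cA_Tc-S_\lambda\|_{L^2}\le\delta$ and $\lambda$ is large, the left side of the display is at least $\frac18$. So the claim holds with $\delta'=1/(8C')$.

\medskip\noindent\textbf{Part 3: Density without bounds.}
For $i<j$, let $\omega^{ij}=e_ie_j^\top-e_je_i^\top$. Consider Maxwell's family, formed by the $m$ tensors $\omega^{ij}\otimes\omega^{ij}$. The only possibly nonzero off-diagonal entries of the symbol $\omega^{ij}w(\omega^{ij}w)^\top$ are in positions $(i,j)$ and $(j,i)$, and they equal $-w_iw_j$. So these symbols form a basis of $E_w$ whenever no coordinate of $w$ vanishes.

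An RTNN with one hidden layer, over any family, is a finite sum of terms $\sigma''(w\cdot x+w_0)K(w)$ with $K\in\Riem$. After an arbitrarily small change of each $w$, every such term is a neuron of an RTNN over Maxwell's family. By Part 1, that family gives density.

Now let $N<m$. The conditions $Q\xi=0$ and $\ip Q{T^j(\xi)}=0$, for $1\le j\le N$, are $n+N$ linear equations over the field $\R(\xi)$ in the $n+m$ entries of a symmetric matrix $Q$. So they have a nonzero polynomial solution $Q(\xi)$. Every RTNN over $T$ satisfies $Q_{ab}(\partial)S_{ab}=0$, and so does every limit in $\mathcal X$, in the sense of distributions. Choose $\xi_0\in\R^n$ with $Q(\xi_0)\ne0$. Then $S=Q(\xi_0)e^{\xi_0\cdot x}$ is a DFST on $\R^n$, and
\[
Q_{ab}(\partial)S_{ab}=|Q(\xi_0)|^2e^{\xi_0\cdot x}\ne0 .
\]
So this balanced field is not in the closure.
\end{proof}

\end{document}
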